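\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bCap}{\mathrm{Cap}}
\newcommand{\Rgv}{R_{\mathrm{GV}}}
\newcommand{\Rmr}{R_{\mathrm{MR}}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Gilbert--Varshamov Bounds for Codes in $L_1$ Metric using Clipped Geometric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goyal, Dao, Kova\v{c}evi\'c and Kiah used multivariate analytic combinatorics to evaluate the Gilbert--Varshamov bound, and its improvement by Marcus and Roth, for codes of minimum $L_1$ distance $\delta n$. Their spaces are three discrete simplices of dimension proportional to $n$ and the hypercube over a fixed alphabet. We give an elementary proof of these rate bounds. Adding geometric noise to a vector and clipping the result at the boundary of the space bounds all balls at once, and Gilbert's greedy argument then gives the rates in closed form. For the standard simplex, the positive simplex and the hypercube, we also show that no subset closed under coordinate permutations has a larger Gilbert--Varshamov rate. For the inverted simplex, our proof of the bound replaces an identity that does not hold in general.
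\end{abstract}

\section{Introduction}

Several storage and transmission models lead to packing problems for integer vectors under the $L_1$ distance $D(\bu,\bv)=\sum_i|u_i-v_i|$. Goyal, Dao, Kova\v{c}evi\'c and Kiah \cite{GDKK} single out the following four.
\begin{itemize}
\item A channel that forgets the order of $n$ symbols from an $r$-ary alphabet acts on their multiplicities. These form the \emph{standard simplex}
\[
\Delta_{n,r}=\{\bu\in\bbZ^r: u_i\ge0,\ u_1+\dots+u_r=n\}.
\]
\item Sticky insertions act on the lengths of the $r$ runs of a word. These form the \emph{positive simplex}
\[
\Delta^+_{n,r}=\{\bu\in\bbZ^r: u_i\ge1,\ u_1+\dots+u_r=n\}.
\]
\item Bit-shifts act on the positions of the $r$ ones of a binary word. These form the \emph{inverted simplex}
\[
\nabla_{n,r}=\{\bu\in\bbZ^r: 1\le u_1<\dots<u_r\le n\}.
\]
\item Level errors in a memory with $n$ cells and $q$ levels act on the \emph{hypercube} $\bbZ_q^n=\{0,\dots,q-1\}^n$.
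\end{itemize}

Throughout, $n\to\infty$, the minimum distance is $\floor{\delta n}$, $r=\floor{\rho n}$, and $\delta,\rho,q$ are fixed. The main result of \cite{GDKK} consists of two lower bounds on the code rate in each space. One is the Gilbert--Varshamov (GV) bound in the average-ball form of Kolesnik and Krachkovsky \cite{KK} and Gu and Fuja \cite{GF}. The other is the stronger GV-MR bound, which follows Marcus and Roth \cite{MR} in applying the GV bound to a well-chosen subset.

The derivation in \cite{GDKK} turns recursions for pair counts into generating functions in up to four variables and applies a theorem from multivariate analytic combinatorics \cite{PW}. It then solves the critical-point equations and optimizes over the subset. For the GV-MR bound on the standard simplex, this passes through an equation of degree five. The plain GV bound is more accessible, since difference vectors in the simplex were counted by Kova\v{c}evi\'c and Tan \cite{KT}, and pairs at a given distance by Kreindel, Barouch Essayag and Zabokritskiy \cite{KEZ}. We know of no other derivation of the GV-MR bounds.

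In this paper, we obtain the codes in all four spaces from one observation. Add two-sided geometric noise to a vector and clip the result at the boundary of the space. Every nearby vector with many boundary coordinates is then a likely outcome, so there are few such vectors. This bounds the \emph{largest} ball, and the greedy argument gives explicit rates without any counting of pairs. Two further lemmas serve only to compare these rates with the ones defined in \cite{GDKK}. They show that our rate equals the GV-MR bound on the standard and positive simplices, and is at least the GV-MR bound on the hypercube. They also show that, in these three spaces, no subset closed under coordinate permutations has a larger GV bound. On the inverted simplex we prove the rate claimed in \cite{GDKK}, whose justification there has a gap (Remark~\ref{rem:gap}).

The ingredients have been used elsewhere. Symmetric geometric noise clipped to an interval is the truncated geometric mechanism of Ghosh, Roughgarden and Sundararajan \cite{GRS}. Our weights on the hypercube form a weighting in Leinster's theory of the magnitude of metric spaces \cite{Leinster}, and Lemma~\ref{lem:cs} is the Cauchy--Schwarz argument of that theory. Jelinek \cite{Jelinek} used positive semidefinite kernels in a similar way for the expurgated exponent. In the Hamming metric, Tolhuizen \cite{Tolhuizen} used a lower bound on the distance enumerator to show that powers of a fixed code cannot improve the GV bound. Lemma~\ref{lem:conv} is in the same spirit and uses the classical exponential change of measure.

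Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:tools} proves the three lemmas. Section~\ref{sec:simplex} treats the simplices and Section~\ref{sec:cube} the hypercube. Table~\ref{tab} matches our statements with those of \cite{GDKK}; all references are to its arXiv version. The formulas in \cite{GDKK} for ball sizes in non-optimal subsets are intermediate steps that we do not need and do not rederive.

\begin{table}[t]
\centering
\caption{Where the bounds of \cite{GDKK} are proved}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Space & In \cite{GDKK} & Here\\
\hline\hline
Standard simplex & Proposition 9, Theorems 10 and 16 & Proposition~\ref{prop:gv}, Theorem~\ref{thm:main}\\
\hline
Positive simplex & Proposition 23, Theorems 24, 25, 29 and 30 & Theorems~\ref{thm:pos} and~\ref{thm:opt}\\
\hline
Inverted simplex & Rate bounds of Section IV-C & Theorem~\ref{thm:inv}\\
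\hline
Hypercube & Theorems 37 and 42 & Equation~\eqref{eq:gvcube}, Theorem~\ref{thm:cube}\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base $2$, $0\log0=0$, and $\HH$ is the binary entropy function. A \emph{family} $\cS=(\cS_n)$ is a sequence of finite sets $\cS_n\subseteq\bbZ^{r(n)}$, nonempty for large $n$. It is \emph{symmetric} if each $\cS_n$ is closed under permutations of the coordinates. The four spaces above give the families $\Delta_\rho$, $\Delta^+_\rho$, $\nabla_\rho$ and $\bbZ_q$. We omit the degenerate cases $\rho=0$ and, for $\Delta^+_\rho$ and $\nabla_\rho$, $\rho=1$.

Let $A(\cS_n,d)$ be the largest size of a subset of $\cS_n$ with pairwise distances at least $d$. We seek lower bounds on
\[
\alpha(\cS,\delta)=\limsup_{n\to\infty}\frac1n\log A(\cS_n,\floor{\delta n}).
\]

\subsection*{The Gilbert--Varshamov Bound}

Write $V(\bu,d)=\{\bv\in\cS_n:D(\bu,\bv)\le d\}$. The balls of radius $d$ around the words of a maximal code cover $\cS_n$. This is Gilbert's argument \cite{Gilbert}. For any positive weights $W$ on $\cS_n$, extended additively to subsets, it gives
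\begin{equation}\label{eq:gilbert}
A(\cS_n,d)\ge\frac{W(\cS_n)}{\max_{\bu\in\cS_n}W(V(\bu,d))}.
\end{equation}
We take $W=1$ in \eqref{eq:gilbert} except on the hypercube.

The bounds of \cite{GDKK} are defined through the total ball $T(\cS_n,d)=\{(\bu,\bv)\in\cS_n^2:D(\bu,\bv)\le d\}$. Put
\[
\bCap(\cS)=\limsup_{n\to\infty}\frac{\log|\cS_n|}{n},\qquad
\wT(\cS,\delta)=\limsup_{n\to\infty}\frac{\log|T(\cS_n,\delta n)|}{n}.
\]
The GV and GV-MR bounds are
\begin{equation}\label{eq:defs}
\Rgv(\cS,\delta)=2\bCap(\cS)-\wT(\cS,\delta),\qquad
\Rmr(\cS,\delta)=\sup_\tau\Rgv(\cS(\tau),\delta).
\end{equation}
Here $\cS(\tau)$ consists of the vectors with exactly $p=\floor{\tau n}$ entries equal to the least allowed value. This value is $0$ for $\Delta_\rho$ and $\bbZ_q$, and $1$ for $\Delta^+_\rho$. In the simplices, we denote these subsets by $\Delta_{n,r}(p)$ and $\Delta^+_{n,r}(p)$. All the families $\cS(\tau)$ are symmetric.

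\section{Clipped Geometric Noise}
\label{sec:tools}

For $\lambda,\mu\in(0,1)$, put
\[
z=\sqrt{\lambda\mu},\qquad x=\sqrt{\lambda/\mu},\qquad c=\frac{(1-\lambda)(1-\mu)}{1-\lambda\mu}.
\]
Let $E_1,E_2,\dots$ be independent random integers with distribution
\[
P(e)=c\,z^{|e|}x^e=\begin{cases}c\lambda^e,&e\ge0,\\ c\mu^{-e},&e\le0.\end{cases}
\]
We have $P(e-1)\ge\mu P(e)$, with equality for $e\le0$. Therefore
\begin{equation}\label{eq:tail}
\Pr(E_i\le e)\ge\frac{P(e)}{1-\mu},\qquad\text{with equality for }e\le0.
\end{equation}
The next lemma is the heart of the proof.

\begin{lemma}\label{lem:clip}
Let $S\subseteq\bbZ^r$ consist of vectors with a common coordinate sum, and let $f_i:\bbZ^{i-1}\to\bbZ$ for $1\le i\le r$. Suppose that every $\bv\in S$ satisfies $v_i\ge f_i(v_1,\dots,v_{i-1})$ for all $i$, with equality for exactly $p$ indices. Then every ball of radius $d$ in $S$ has at most $c^{-r}(1-\mu)^pz^{-d}$ elements.
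\end{lemma}

\begin{proof}
Fix the center $\bu\in S$ and define successively $Y_i=\max\{u_i+E_i,\ f_i(Y_1,\dots,Y_{i-1})\}$. For $\bv\in S$, the event $\bY=\bv$ says that $E_i\le v_i-u_i$ at the $p$ indices of equality, and that $E_i=v_i-u_i$ at the others. By \eqref{eq:tail} and $\sum_i(v_i-u_i)=0$,
\[
\Pr(\bY=\bv)\ge(1-\mu)^{-p}\prod_{i=1}^rP(v_i-u_i)=(1-\mu)^{-p}c^rz^{D(\bu,\bv)}.
\]
On the ball we have $z^{D(\bu,\bv)}\ge z^d$, and the probabilities sum to at most $1$.
\end{proof}

The other two lemmas bound $\Rgv$ from above. They play no part in producing codes. For a finite set $U\subseteq\bbZ^r$, let $Z_U(z)=\sum_{\bu,\bv\in U}z^{D(\bu,\bv)}$.

\begin{lemma}\label{lem:cs}
Let $0<z<1$, let $W\ge0$ be a summable function on $X\subseteq\bbZ^r$, and put $\widehat W(\bu)=\sum_{\bv\in X}z^{D(\bu,\bv)}W(\bv)$. For every finite $U\subseteq X$,
\[
\Big(\sum_{\bu\in U}\widehat W(\bu)\Big)^2\le Z_U(z)\sum_{\bv\in X}W(\bv)\widehat W(\bv).
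\]
\end{lemma}

\begin{proof}
On each coordinate axis, cut between consecutive integers independently with probability $1-z$. This splits $\bbZ^r$ into boxes $B$, and $\bu,\bv$ share a box with probability $z^{D(\bu,\bv)}$. Hence the form $\langle F,G\rangle=\sum_{\bu,\bv}z^{D(\bu,\bv)}F(\bu)G(\bv)$ on summable functions satisfies $\langle F,F\rangle=\mathbb E\sum_B(\sum_{\bu\in B}F(\bu))^2\ge0$. Apply the Cauchy--Schwarz inequality to $W$ and the indicator of $U$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $\cS$ be a symmetric family of vectors with nonnegative entries, whose lengths and coordinate sums are $O(n)$. Let $M:(0,1)\to[0,\infty)$ be bounded. Suppose that $Z_U(z)\ge|U|^22^{-nM(z)-O(1)}$, uniformly over $U\subseteq\cS_n$ and $0<z<1$. Then, for all $\delta\ge0$,
\[
\Rgv(\cS,\delta)\le R(\delta):=\sup_{0<z<1}\,[M(z)+\delta\log z].
\]
\end{lemma}

\begin{proof}
For $\delta=0$, take $U=\cS_n$ and let $z\to0$, so that $Z_U(z)\to|U|$. Now let $\delta>0$.

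We first find a large product set in $\cS_n$. Given $\bu\in\cS_n$, make each coordinate $i$ at which $\floor{(u_1+\dots+u_i)/n^{3/4}}$ increases a block by itself, and make each remaining stretch of coordinates a block. There are $O(n^{1/4})$ blocks, and each is a single coordinate or has sum below $n^{3/4}$. Permuting the entries of $\bu$ within blocks gives a product set in $\cS_n$ whose factors have diameter at most $2n^{3/4}$. This set is determined by the list of the multisets of entries in the blocks. Each multiset has $O(\sqrt n)$ distinct values, so it is described by $O(\sqrt n\log n)$ bits. Thus $2^{o(n)}$ such sets cover $\cS_n$, and one of them, $U$, has $|U|\ge|\cS_n|2^{-o(n)}$.

For $0<z\le1$, draw $(\bu,\bv)\in U^2$ with probability $z^{D(\bu,\bv)}/Z_U(z)$. The blocks are independent, so $D=D(\bu,\bv)$ has variance $O(n^{7/4})$, uniformly in $z$. Put $\eta=n^{9/10}$. For large $n$, Chebyshev's inequality gives $|D-\mathbb ED|\le\eta$ with probability at least $1/2$.

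If $\mathbb ED\le\delta n-\eta$ at $z=1$, then $|T(U,\delta n)|\ge|U|^2/2$. Otherwise some $z<1$ has $\mathbb ED=\delta n-\eta$, because $\mathbb ED$ is continuous in $z$ and tends to $0$ with $z$. For that $z$ we get $|T(U,\delta n)|\,z^{\delta n-2\eta}\ge Z_U(z)/2$. Since $R\ge0$, both cases give
\[
|T(\cS_n,\delta n)|\ge|\cS_n|^2\,2^{-nR(\delta-2\eta/n)-o(n)}.
\]
Finally, $R$ is finite and convex on $[0,\infty)$, hence continuous at $\delta$.
\end{proof}

\section{GV Bounds for Simplex Spaces}
\label{sec:simplex}

\subsection{The Standard Simplex}

\subsubsection{Evaluation of the GV Bound}
The value of the plain GV bound follows from a direct count of difference vectors, as in \cite{KT,KEZ}. We include it for completeness; Theorem~\ref{thm:main} does not depend on it. Since $|\Delta_{n,r}|=\binom{n+r-1}{r-1}$, we have $\bCap(\Delta_\rho)=(1+\rho)\HH(\frac{\rho}{1+\rho})$. With $s=\sqrt{\rho^2+\delta^2}$, put
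\[
L(\rho,\delta)=\rho\log\frac{s+\delta}{\rho}+\delta\log\frac{s+\rho}{\delta}.
\]

\begin{proposition}\label{prop:gv}
Fix $\rho>0$ and let $\delta_{\max}=2(1+\rho)/(2+\rho)$. For $0\le\delta\le\delta_{\max}$,
\begin{equation}\label{eq:gv}
\wT(\Delta_\rho,\delta)=\Big(1+\rho-\frac\delta2\Big)\HH\Big(\frac{\rho}{1+\rho-\delta/2}\Big)+L(\rho,\delta).
\end{equation}
For $\delta\ge\delta_{\max}$, we have $\wT(\Delta_\rho,\delta)=2\bCap(\Delta_\rho)$.
\end{proposition}

\begin{proof}
All distances are even. A pair at distance $2k>0$ is specified by its coordinatewise minimum, an arbitrary point of $\Delta_{n-k,r}$, and by its difference, an arbitrary vector whose positive and negative parts both sum to $k$. The number of such differences with $i$ positive and $j$ negative entries is
\[
\frac{r!}{i!\,j!\,(r-i-j)!}\binom{k-1}{i-1}\binom{k-1}{j-1}.
\]
Let $2k=\delta n$. By Stirling's formula, the exponent of this number is concave and symmetric in $(i,j)$, so we may take $i=j=\kappa n/2$. The exponent is then $\rho\HH(\kappa/\rho)+\kappa+\delta\HH(\kappa/\delta)$. It is largest when $\kappa^2=2(\rho-\kappa)(\delta-\kappa)$, that is, at $\kappa=\rho+\delta-s$, where it equals $L(\rho,\delta)$.

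So the right side of \eqref{eq:gv} is the exponent of the number of pairs at distance $\delta n$, for $0\le\delta\le2$. Its derivative $\log\frac{s+\rho}{\delta}-\frac12\log\frac{2+2\rho-\delta}{2-\delta}$ is decreasing. It vanishes at $\delta_{\max}$, where the two fractions are $1+\rho$ and $(1+\rho)^2$. Summing over distances proves \eqref{eq:gv} and shows that $\wT$ is constant from $\delta_{\max}$ on. At $\delta=2$ all pairs are counted.
\end{proof}

\subsubsection{Evaluation of the GV-MR Bound}
For $\rho>0$ and $0\le\lambda\le1$, put
\begin{equation}\label{eq:abg}
a=1+\rho-\lambda,\qquad b=1-\lambda+\rho\lambda,\qquad g=1-\lambda^2+\rho\lambda,
\end{equation}
and
\[
z=\lambda\sqrt{\frac ab},\qquad M=\log\frac ab+\rho\log\frac{ab}{\rho g},\qquad
\tau(\lambda)=\frac{\rho^2}{a},\qquad \delta(\lambda)=\frac{2\rho\lambda}{g}.
\]
The parameter $\lambda$ is the $\lambda_1^*$ of \cite{GDKK}. Define $R_\Delta(\rho,\delta)=\sup_{0<\lambda<1}[M+\delta\log z]$.

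\begin{theorem}\label{thm:main}
Fix $\rho>0$ and $\delta\ge0$.
\begin{enumerate}
\item[(i)] $\alpha(\Delta_\rho,\delta)\ge R_\Delta(\rho,\delta)$.
\item[(ii)] $\Rmr(\Delta_\rho,\delta)=R_\Delta(\rho,\delta)\ge\Rgv(\cS,\delta)$ for every symmetric subfamily $\cS$ of $\Delta_\rho$, including $\Delta_\rho$ itself.
\item[(iii)] If $\delta=\delta(\lambda)$ with $0\le\lambda<1$, then the supremum in \eqref{eq:defs} is attained at $\tau(\lambda)$, and
\[
R_\Delta(\rho,\delta)=\delta\log\lambda+\Big(1+\frac\delta2\Big)\log\frac ab+\rho\log\frac{ab}{\rho g}.
\]
These values of $\delta$ fill $[0,2)$. For $\delta\ge2$, we have $R_\Delta(\rho,\delta)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $0<\lambda<1$ and choose $\mu=\lambda a/b$. Then $z=\sqrt{\lambda\mu}$, and expanding \eqref{eq:abg} gives
\begin{equation}\label{eq:ids}
1-\mu=\frac{(1-\lambda)^2}{b},\qquad 1-z^2=\frac{(1-\lambda)g}{b},\qquad 1-x^2=1-\frac ba=\frac{\rho(1-\lambda)}{a}.
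\end{equation}
In particular $\mu,x\in(0,1)$ and $c=(1-\mu)b/g$. Let $\tau=\tau(\lambda)$ and $\kappa=\rho-\tau=1-x^2$. By Lemma~\ref{lem:clip} with $f_i=0$, every ball of radius $\delta n$ in $\Delta_{n,r}(p)$ has exponent at most
\[
\rho\log\frac gb-\kappa\log(1-\mu)-\delta\log z.
\]
On the other hand, $|\Delta_{n,r}(p)|=\binom rp\binom{n-1}{r-p-1}$ has exponent
\begin{equation}\label{eq:cap}
\rho\log\frac\rho\tau+\log\frac1{1-\kappa}+\kappa\log\frac{\tau(1-\kappa)}{\kappa^2}
=\rho\log\frac a\rho+\log\frac ab-\kappa\log(1-\mu).
\end{equation}
The difference is $M+\delta\log z$, so \eqref{eq:gilbert} proves (i).

(ii) The average ball is no larger than the largest one, so the same computation gives
\begin{equation}\label{eq:lower}
\Rgv(\Delta_\rho(\tau(\lambda)),\delta)\ge M+\delta\log z.
\end{equation}
Hence $\Rmr\ge R_\Delta$, and it remains to bound $\Rgv(\cS,\delta)$ from above.

For $\bv\in X=\bbZ_{\ge0}^r$, let $|\bv|$ be its sum and $p(\bv)$ its number of zeros. Put $W(\bv)=c^r(1-\mu)^{-p(\bv)}x^{|\bv|}$. Given $\bu\in X$, let $Y_i=\max\{u_i+E_i,0\}$. The equality case of \eqref{eq:tail} gives $\Pr(\bY=\bv)=x^{-|\bu|}z^{D(\bu,\bv)}W(\bv)$. These probabilities sum to $1$, so $\widehat W(\bu)=x^{|\bu|}$. Thus $\sum_XW\widehat W=K^r$, where by \eqref{eq:ids}
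\[
K=c\Big(\frac1{1-\mu}+\frac{x^2}{1-x^2}\Big)=\frac{(1-\lambda)^2}{(1-z^2)(1-x^2)}=\frac{ab}{\rho g}.
\]
By Lemma~\ref{lem:cs}, for all $n,r$ and all $U\subseteq\Delta_{n,r}$,
\begin{equation}\label{eq:Z}
Z_U(z)\ge|U|^2\,(b/a)^nK^{-r}.
\end{equation}
Both $a/b$ and $K$ are at least $1$ and are bounded for $\lambda\in[0,1]$; note that $ab=(1-\lambda)^2+\rho g$. For $r=\rho n+O(1)$, the right side of \eqref{eq:Z} is therefore $|U|^22^{-nM-O(1)}$. The map $\lambda\mapsto z$ is an increasing bijection of $(0,1)$ (see the Appendix), so Lemma~\ref{lem:conv} gives $\Rgv(\cS,\delta)\le R_\Delta(\rho,\delta)$.

(iii) The derivative of $M+\delta\log z$ in $\lambda$ is $(\delta-\delta(\lambda))(\log z)'$ (see the Appendix). The function $\delta(\lambda)=2\rho/(\lambda^{-1}-\lambda+\rho)$ increases from $0$ to $2$. So for $0<\delta<2$ the supremum defining $R_\Delta$ is attained where $\delta(\lambda)=\delta$, and $\tau(\lambda)$ is optimal by \eqref{eq:lower} and (ii). For $\delta=0$ the supremum is the value of $M$ at $\lambda=0$, which is $\bCap(\Delta_\rho(\tau(0)))$ by \eqref{eq:cap}. For $\delta\ge2$ it is the limit at $\lambda=1$, which is $0$.
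\end{proof}

For example, $\rho=2$ and $\lambda=1/2$ give $\delta=8/7$, $\tau=8/5$ and $\Rmr\approx0.214$, whereas $\Rgv\approx0.121$.

\subsection{The Positive Simplex}

For $0<\rho<1$, put
\[
R_+(\rho,\delta)=(1-\rho)\,R_\Delta\Big(\frac{\rho}{1-\rho},\frac{\delta}{1-\rho}\Big).
\]

\begin{theorem}\label{thm:pos}
Fix $0<\rho<1$ and $\delta\ge0$. For every symmetric subfamily $\cS$ of $\Delta^+_\rho$,
\[
\alpha(\Delta^+_\rho,\delta)\ge R_+(\rho,\delta)=\Rmr(\Delta^+_\rho,\delta)\ge\Rgv(\cS,\delta).
\]
For $0\le\lambda<1$, the supremum in \eqref{eq:defs} is attained at
\[
\tau=\frac{\rho^2}{1-\lambda(1-\rho)}\qquad\text{when}\qquad
\delta=\frac{2\lambda\rho(1-\rho)}{\rho\lambda+(1-\rho)(1-\lambda^2)}.
\]
Moreover, $\Rgv(\Delta^+_\rho,\delta)=2\HH(\rho)-(1-\frac\delta2)\HH(\frac{\rho}{1-\delta/2})-L(\rho,\delta)$ for $\delta\le\frac{2(1-\rho)}{2-\rho}$, and it is $0$ for larger $\delta$.
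\end{theorem}

\begin{proof}
Subtracting $1$ from every entry is an isometry from $\Delta^+_{n,r}$ onto $\Delta_{n-r,r}$ that turns ones into zeros. The proofs of Proposition~\ref{prop:gv} and Theorem~\ref{thm:main} are unaffected by bounded changes in $r$, $p$ and the radius. Apply them with $\rho,\delta,\tau$ divided by $1-\rho$, and multiply the rates by $1-\rho$.
\end{proof}

When the number of runs is unrestricted, every choice of $\rho$ gives a valid bound. In particular this covers the choice made in \cite[Theorem 25]{GDKK}. The best choice for the GV-MR bound is as follows. For $0<t<1$, put
\[
h=1-t+t^2,\qquad z_t=\frac{(1-t)\sqrt{1+t^2}}{h},\qquad \delta_t=\frac{2(1-t)h}{1+t}.
\]
As $t$ goes from $0$ to $1$, $z_t$ decreases from $1$ to $0$ and $\delta_t$ decreases from $2$ to $0$ (see the Appendix).

\begin{theorem}\label{thm:opt}
For $0<t<1$,
\[
\max_{0<\rho<1}R_+(\rho,\delta_t)=\log(1+t^2)+\delta_t\log z_t.
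\]
The maximum is attained with the parameters
\[
\lambda=\frac{1-t}{h},\qquad \rho=\frac{t}{1+t}=\frac{2\sqrt{1-\lambda}}{3\sqrt{1-\lambda}+\sqrt{1+3\lambda}}.
\]
\end{theorem}

\begin{proof}
The two expressions for $\rho$ agree because $1-\lambda=t^2/h$ and $1+3\lambda=(2-t)^2/h$. With $t=\rho/(1-\rho)$ in place of $\rho$, \eqref{eq:abg} gives $a=t(1+t^2)/h$, $b=t/h$ and $g=t/h^2$. Hence $a/b=K=1+t^2$, $z=z_t$ and $(1-\rho)\delta(\lambda)=\delta_t$. By Theorem~\ref{thm:main}(iii), the stated value is attained.

With these parameters, \eqref{eq:Z} for $U\subseteq\Delta_{n-r,r}$ reads $Z_U(z_t)\ge|U|^2(1+t^2)^{-n}$, whatever $r$ is. So for every $\rho$, Lemma~\ref{lem:conv} bounds $R_+(\rho,\delta)=\Rmr(\Delta^+_\rho,\delta)$ by $\sup_t[\log(1+t^2)+\delta\log z_t]$. The derivative in $t$ is $(\delta-\delta_t)(\log z_t)'$ (see the Appendix), so this supremum is attained where $\delta_t=\delta$.
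\end{proof}

\subsection{The Inverted Simplex}

Here we use the freedom in Lemma~\ref{lem:clip} to let the clipping level depend on earlier coordinates.

\begin{theorem}\label{thm:inv}
For $0<\rho<1$ and $\delta\ge0$, we have $\alpha(\nabla_\rho,\delta)\ge R_+(\rho,\delta)$. Thus the GV and GV-MR rates of the positive simplex are achievable in the inverted simplex.
\end{theorem}

\begin{proof}
Taking partial sums maps $\Delta^+_{n,r}(p)$ injectively into $\nabla_{n,r}$. Each image $\bv$ satisfies $v_i\ge v_{i-1}+1$, where $v_0=0$, with equality for exactly $p$ indices. The coordinate sum of $\bv$ takes at most $n^2$ values, so some set $S$ of at least $|\Delta^+_{n,r}(p)|/n^2$ images has a common sum. Lemma~\ref{lem:clip} with $f_i=v_{i-1}+1$ and \eqref{eq:gilbert}, both applied to $S$, give
\[
A(\nabla_{n,r},d)\ge n^{-2}\,|\Delta_{n-r,r}(p)|\,c^r(1-\mu)^{-p}z^d.
\]
Apart from the factor $n^{-2}$, this is the bound for $\Delta_{n-r,r}$ evaluated in the proof of Theorem~\ref{thm:main}(i).
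\end{proof}

\begin{remark}\label{rem:gap}
In \cite[Section IV-C]{GDKK}, these rates are deduced from the assertion that $\wT(\nabla_\rho,\delta)=\wT(\Delta^+_\rho,\delta)$. That assertion is false in general. For $\bu\in\nabla_{n,r}$, let $N_{\bu}(j)=|\{i:u_i\le j\}|$. Then $D(\bu,\bv)=\sum_{j=1}^n|N_{\bu}(j)-N_{\bv}(j)|$, so complementing the underlying binary word is an isometry from $\nabla_{n,r}$ onto $\nabla_{n,n-r}$. Appending a fixed suffix of bounded length absorbs the rounding of $r$. Hence $\wT(\nabla_{1/3},\delta)=\wT(\nabla_{2/3},\delta)$. For $\Delta^+_{1/3}$ and $\Delta^+_{2/3}$, however, $\wT$ first reaches $2\HH(1/3)$ at $\delta=4/5$ and at $\delta=1/2$, respectively. Theorem~\ref{thm:inv} shows that the rate bounds hold nevertheless. We do not determine $\wT(\nabla_\rho,\delta)$.
\end{remark}

\section{GV Bound for the Hypercube}
\label{sec:cube}

\subsection{Evaluation of the GV Bound}

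The value of the plain GV bound is a case of Chernoff's theorem \cite{Chernoff}, which we use nowhere else. Let $\xi_1,\xi_2,\dots$ be independent copies of a random variable $\xi\ge0$ that takes finitely many values, including $0$. The theorem says that, for $\delta\ge0$,
\[
\lim_{n\to\infty}\frac1n\log\Pr(\xi_1+\dots+\xi_n\le\delta n)=\inf_{0<z\le1}\log\mathbb E\,z^{\xi-\delta}.
\]
Taking for $\xi$ the distance between two independent uniform symbols gives
\begin{equation}\label{eq:gvcube}
\wT(\bbZ_q,\delta)=\inf_{0<z\le1}\Big[\log\Big(q+2\sum_{j=1}^{q-1}(q-j)z^j\Big)-\delta\log z\Big].
\end{equation}
This equals $2\log q$ for $\delta\ge\mathbb E\xi=(q^2-1)/(3q)$. For smaller positive $\delta$, the minimizer solves $2\sum_{j=1}^{q-1}(q-j)(j-\delta)z^j=q\delta$, which is the form given in \cite{GDKK}.

\subsection{A Closed Form that Implies the GV-MR Bound}

We now clip at both ends of the alphabet. Put
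\[
K_q(z)=\frac{q-(q-2)z}{1+z},\qquad R_\square(q,\delta)=\sup_{0<z<1}\,[\log K_q(z)+\delta\log z].
\]
The number $K_q(z)$ is the magnitude of $q$ equally spaced points on a line \cite{Leinster}.

\begin{theorem}\label{thm:cube}
Fix $q\ge2$. For all $n\ge1$, $d\ge0$ and $0<z<1$, we have $A(\bbZ_q^n,d)\ge z^dK_q(z)^n$. For every $\delta\ge0$ and every symmetric subfamily $\cS$ of $\bbZ_q$,
\[
\alpha(\bbZ_q,\delta)\ge R_\square(q,\delta)\ge\Rgv(\cS,\delta).
\]
In particular, $R_\square(q,\delta)$ is at least $\Rgv(\bbZ_q,\delta)$ and at least $\Rmr(\bbZ_q,\delta)$.
\end{theorem}

\begin{proof}
Take $\lambda=\mu=z$, and let $Y_i$ be the point of $\{0,\dots,q-1\}$ nearest to $u_i+E_i$. The equality case of \eqref{eq:tail} and its mirror image give $\Pr(\bY=\bv)=z^{D(\bu,\bv)}W(\bv)$. Here $W(\bv)=\prod_iw(v_i)$, with
\[
w(0)=w(q-1)=\frac1{1+z},\qquad w(j)=\frac{1-z}{1+z}\quad(0<j<q-1).
\]
Thus $\widehat W=1$ on $\bbZ_q^n$, so every ball of radius $d$ has weight at most $z^{-d}$. The total weight is $K_q(z)^n$, and \eqref{eq:gilbert} gives the bounds on $A$ and $\alpha$. Lemma~\ref{lem:cs} gives $Z_U(z)\ge|U|^2K_q(z)^{-n}$ for all $U\subseteq\bbZ_q^n$. Since $1\le K_q\le q$, Lemma~\ref{lem:conv} gives the remaining inequality.
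\end{proof}

Differentiating at $z=1$ shows that $R_\square(q,\delta)>0$ for $\delta<(q-1)/2$. The corresponding threshold found in \cite{GDKK} for the GV-MR bound is $3q(q-1)/(8q-4)$, which is smaller when $q\ge3$.

\section{Conclusion}

Balls in these spaces vary in size because the boundary cuts them off. Clipping returns the lost probability to the boundary points, and the resulting estimate holds for every center. This is enough to reach the GV and GV-MR rates of \cite{GDKK} by the greedy argument. In the standard simplex, the positive simplex and the hypercube, other symmetric constraints cannot raise the GV bound above the rates found here. The inverted simplex is not symmetric, and we make no such claim for it.

\begin{thebibliography}{99}

\bibitem{Chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp.~493--507, 1952.

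\bibitem{GRS}
A.~Ghosh, T.~Roughgarden, and M.~Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, pp.~1673--1693, 2012.

\bibitem{Gilbert}
E.~N.~Gilbert, ``A comparison of signalling alphabets,'' \emph{Bell Syst. Tech. J.}, vol.~31, no.~3, pp.~504--522, 1952.

\bibitem{GDKK}
K.~Goyal, D.~T.~Dao, M.~Kova\v{c}evi\'c, and H.~M.~Kiah, ``Gilbert--Varshamov bound for codes in $L_1$ metric using multivariate analytic combinatorics,'' arXiv:2402.14712, 2024.

\bibitem{GF}
J.~Gu and T.~Fuja, ``A generalized Gilbert--Varshamov bound derived via analysis of a code-search algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~1089--1093, 1993.

\bibitem{Jelinek}
F.~Jelinek, ``Evaluation of expurgated bound exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~3, pp.~501--505, 1968.

\bibitem{KK}
V.~D.~Kolesnik and V.~Y.~Krachkovsky, ``Generating functions and lower bounds on rates for limited error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~3, pp.~778--788, 1991.

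\bibitem{KT}
M.~Kova\v{c}evi\'c and V.~Y.~F.~Tan, ``Codes in the space of multisets---Coding for permutation channels with impairments,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~7, pp.~5156--5169, 2018.

\bibitem{KEZ}
A.~Kreindel, I.~Barouch Essayag, and A.~L.~Zabokritskiy (Yohananov), ``Polynomial constructions and deletion-ball geometry for multiset deletion codes,'' arXiv:2603.18322, 2026.

\bibitem{Leinster}
T.~Leinster, ``The magnitude of metric spaces,'' \emph{Doc. Math.}, vol.~18, pp.~857--905, 2013.

\bibitem{MR}
B.~H.~Marcus and R.~M.~Roth, ``Improved Gilbert--Varshamov bound for constrained systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~4, pp.~1213--1221, 1992.

\bibitem{PW}
R.~Pemantle and M.~C.~Wilson, ``Twenty combinatorial examples of asymptotics derived from multivariate generating functions,'' \emph{SIAM Review}, vol.~50, no.~2, pp.~199--272, 2008.

\bibitem{Tolhuizen}
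L.~Tolhuizen, ``A generalisation of the Gilbert--Varshamov bound and its asymptotic evaluation,'' arXiv:1106.6206, 2011.

\end{thebibliography}

\appendices
\section{Derivatives used in Theorems~\ref{thm:main} and~\ref{thm:opt}}

\emph{Derivatives in $\lambda$.}
From \eqref{eq:abg} we have $ab=(1-\lambda)^2+\rho g\ge\rho^2\lambda$ and $(\ln\frac ab)'=-\rho^2/(ab)$. Hence
\[
(\ln z)'=\frac{2ab-\rho^2\lambda}{2\lambda ab}>0,
\]
and $z$ increases from $0$ to $1$. Differentiating $K=1+(1-\lambda)^2/(\rho g)$ gives
\[
(\ln K)'=-\frac{2(1-\lambda)^2+\rho(1-\lambda^2)}{abg}.
\]
Therefore
\[
M'\ln2=\Big(\ln\frac ab\Big)'+\rho(\ln K)'=-\frac{\rho\,(2ab-\rho^2\lambda)}{abg}=-\delta(\lambda)(\ln z)'.
\]

\emph{Derivatives in $t$.}
We have $z_t^2=1-(t/h)^2$ and $(t/h)'=(1-t^2)/h^2$. Hence
\[
(\ln z_t)'=-\frac{t(1+t)}{h(1-t)(1+t^2)}<0,\qquad
\big(\ln(1+t^2)\big)'=\frac{2t}{1+t^2}=-\delta_t(\ln z_t)'.
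\]
Finally, $\delta_t$ is decreasing because $((1-t)h)'=-2+4t-3t^2<0$.

\end{document}
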